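# A Tight Trade-off between Size and Integrality Gap for Unsplittable Flow on a Path in the Original Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Unsplittable Flow Problem on a Path* (UFPP), $n$ tasks, each with a subpath, a demand and a profit, compete for the edge capacities of a path, and we look for a most profitable set of tasks that fits. The standard LP has integrality gap $\Omega(n)$. Anagnostopoulos, Grandoni, Leonardi and Wiese [IPCO 2013] made the gap constant for unit profits by adding $O(n^2)$ constraints. A recent theorem on rectangle packing carries their bound over to arbitrary profits.

We determine how many constraints are needed. Consider relaxations with one variable per task whose constraints do not depend on the profits. For all $m\ge n$, the best worst-case integrality gap achievable with $m$ inequalities, besides $0\le x\le 1$, is $\Theta(\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function. In particular, $O(n\log^* n)$ constraints suffice for a constant gap, and $O(n)$ constraints do not. The upper bound uses the rectangle theorem as a black box. The lower bound is self-contained and allows arbitrary real coefficients.

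We also give an extended formulation with constant integrality gap that has only $O(n\log^* n)$ variables, constraints and nonzero coefficients.

## 1 Introduction

An instance of the *Unsplittable Flow Problem on a Path* (UFPP) consists of a path with edge set $E$, a capacity $u_e>0$ for each edge $e$, and tasks $T_1,\dots,T_n$. Task $T_i$ uses the set $P_i$ of edges between two vertices $s_i<t_i$, and has a demand $d_i>0$. A set of tasks is *feasible* if, on every edge $e$, the demands of its members that use $e$ add up to at most $u_e$. Given profits $w_i\ge0$, we want a feasible set of maximum profit $\mathrm{OPT}(w)$.

The problem models the allocation of a resource whose supply varies over time, and it contains both knapsack and interval scheduling. Its standard relaxation is

$$\mathrm{LP}_{\mathrm{UFPP}}=\Big\{\max \sum_i w_ix_i\ :\ \sum_{i:\,e\in P_i}d_ix_i\le u_e\ \ \forall e\in E;\ \ 0\le x_i\le1\ \ \forall i\Big\}.$$

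This LP needs only $O(n)$ constraints, but its integrality gap is $\Omega(n)$ [4].

Anagnostopoulos, Grandoni, Leonardi and Wiese [2] gave two stronger relaxations. The first, $\mathrm{LP}^+_{\mathrm{UFPP}}$, adds $O(n^2)$ constraints in the same variables and has constant gap for unit profits. The second is a polynomial-size extended formulation, built from dynamic programs, with gap $7+\varepsilon$ for arbitrary profits. The analysis of $\mathrm{LP}^+_{\mathrm{UFPP}}$ goes through the LP for the *Maximum Independent Set of Rectangles* problem (MISR). That LP has recently been shown to have constant gap for arbitrary weights [11, 14], so the same now holds for $\mathrm{LP}^+_{\mathrm{UFPP}}$.

A branch-and-bound solver has to solve its relaxation many times, so size matters as well as strength. To our knowledge, $O(n^2)$ was the best bound on the number of constraints in a relaxation with constant gap for all profits. We ask what can be achieved with fewer.

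### 1.1 Our Contribution

A *natural relaxation* of an instance is a polyhedron $Q\subseteq[0,1]^n$ that contains the incidence vectors of all feasible sets. Its *size* is the number of its inequalities other than $0\le x_i\le1$. Its *integrality gap* is the least $\rho$ such that $\max_{x\in Q}w\cdot x\le\rho\cdot\mathrm{OPT}(w)$ for all $w\ge0$. Thus $Q$ may depend on everything except the profits. Without this restriction, the single inequality $w\cdot x\le \mathrm{OPT}(w)$ would close the gap.

Let $\rho(m,n)$ be the infimum of the values $\rho$ such that every instance with $n$ tasks has a natural relaxation of size at most $m$ and gap at most $\rho$.

Our bounds involve the Ackermann hierarchy. Let $A_0(j)=2j$, and for $k\ge1$ let $A_k(0)=1$ and $A_k(j)=A_{k-1}(A_k(j-1))$. Define

$$\lambda_k(n)=\min\{j\ge1: A_k(j)\ge n\},\qquad \alpha(m,n)=\min\{k\ge1:A_k(\lceil m/n\rceil+2)\ge n\}.$$

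For $n\ge2$ we have $\lambda_1(n)=\lceil\log_2n\rceil$ and $\lambda_2(n)=\log^*n$. Our main result (Theorem 3) is that

$$\rho(m,n)=\Theta(\alpha(m,n))\qquad\text{for all } m\ge n .$$

**Few constraints suffice.** For every $k\ge1$ we add at most $24\,n\lambda_k(n)$ constraints to $\mathrm{LP}_{\mathrm{UFPP}}$ and obtain integrality gap $O(k)$ for arbitrary profits (see Section 2). Each constraint allows at most two tasks from an explicit set. We show that every added constraint of $\mathrm{LP}^+_{\mathrm{UFPP}}$ follows, up to a factor $O(k)$, from $O(k)$ of ours. The known gap bounds for small tasks and for MISR then apply.

**No natural relaxation does better.** Some instances force gap at least $(\alpha(m,n)-3)/2$ on every natural relaxation of size $m\ge n$ (see Section 3). In particular, no natural relaxation of linear size has constant gap. This holds for arbitrary real coefficients, however long they take to compute. The instances have integer capacities and demands of at most $n$, and the profits are $0$ or $1$.

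**A sparse extended formulation.** A single one of our constraints may involve many variables. Using auxiliary variables, we obtain gap $O(k)$ with only $O(k\,n\lambda_k(n))$ nonzero coefficients in total (see Section 4).

Our improvement over [2] is in the size of the relaxations. The constants in our gap bounds are much larger than $7+\varepsilon$. The lower bound does not cover extended formulations, and we do not know whether one of linear size can have constant gap.

### 1.2 Preliminaries and Related Work

Bonsma, Schulz and Wiese [3] gave the first constant-factor approximation for UFPP, and Grandoni, Mömke and Wiese [12] gave a PTAS. Chekuri, Ene and Korula [7] strengthened the LP with *rank constraints*, which bound how many tasks can be chosen from a set sharing an edge. The full version of their paper reaches gap $O(\log n)$ with polynomially many such constraints. Friggstad and Gao [9] studied them on trees. Our constraints are of this type.

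Faenza and Sanità [8] showed that, in the original variables, knapsack polytopes need superpolynomially many inequalities for gaps close to $1$. Our lower bound concerns arbitrarily large constant gaps.

Inverse Ackermann trade-offs are classical for range queries in semigroups [1, 6, 13]. The interval families in Section 2.1 are those of Yao [13] and of Alon and Schieber [1]. Our lower bound is in the same spirit, but needs its own argument, since a valid inequality need not correspond to an interval or have $0/1$ coefficients.

**Notation.** We number the edges from left to right and write $[g,f]$ for an interval of edges. The edges between two consecutive task endpoints can be replaced by one edge of minimum capacity, so we assume $|E|\le2n$.

Let $b_i=\min_{e\in P_i}u_e$, and let the *bottleneck edge* $e_i$ be the leftmost edge of $P_i$ with this capacity. We assume $d_i\le b_i$, as other tasks can be discarded, and call $\ell_i=b_i-d_i$ the *slack* of $T_i$. A task is *large* if $d_i>b_i/2$ and *small* otherwise.

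Following [3], we associate with $T_i$ the open rectangle $R_i=(s_i,t_i)\times(\ell_i,b_i)$. Tasks with pairwise disjoint rectangles form a feasible set: for those using an edge $e$, the intervals $(\ell_i,b_i)$ have lengths $d_i$ and are disjoint subsets of $(0,u_e)$.

We use two results without proof.

**Lemma 1 ([7]; see also [2, Lemma 8]).** *There is an absolute constant $\beta$ such that $\mathrm{LP}_{\mathrm{UFPP}}$ has integrality gap at most $\beta$ whenever all tasks are small.*

**Lemma 2 (Gajjala, Raman and Ray [11], extending Zerbib [14]).** *There is an absolute constant $\gamma\le2^{18}$ with the following property. Take finitely many axis-parallel rectangles $R_i$ with weights $w_i\ge0$, and let $y\ge0$ satisfy $\sum_{i:\,p\in R_i}y_i\le1$ for every point $p$. Then some pairwise disjoint subfamily has weight at least $\frac1\gamma\sum_iw_iy_i$.*

Lemma 2 applies to open rectangles as well, since we can shrink them slightly to closed ones with the same intersecting pairs. It improves the $O(\log\log n)$ bound of Chalermsook and Walczak [5]; see also [10]. For unit weights and rectangles arising from UFPP, one can take $\gamma=13$ by [2, Theorem 1].

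Finally, we record some facts about the functions $A_k$. We have $A_k(1)=2$ and $A_{k+1}(j)=A_k^{(j)}(1)$, where the superscript denotes iteration. Induction on $k$ shows that every $A_k$ is increasing and that

$$A_k(j+1)\ge2A_k(j),\qquad A_k(j)\ge 2^j\qquad(k\ge1,\ j\ge0).\tag{1}$$

Hence $A_{k+1}(j)\ge A_k(2^{j-1})$ for $j\ge1$, which gives

$$A_{k+1}(j)\ge A_k(j)\quad(j\ge1),\qquad A_{k+1}(j)\ge A_k(j+1)\quad(j\ge3).\tag{2}$$

## 2 Constant Integrality Gap with Almost Linearly Many Constraints

The relaxation $\mathrm{LP}^+_{\mathrm{UFPP}}$ requires, for every point of the plane, that the large tasks whose rectangles contain the point have total value at most $4$. We index our constraints by intervals of edges instead of points. The advantage is that intervals can be cut into pieces taken from a small fixed family.

For an interval $J=[g,f]$, let $u_J=\min_{e\in J}u_e$ and define

$$\mathcal T^{\rightarrow}(J)=\{T_i\text{ large}:\ e_i\in J,\ \ell_i<u_J,\ f\in P_i\},$$
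$$\mathcal T^{\leftarrow}(J)=\{T_i\text{ large}:\ e_i\in J,\ \ell_i<u_J,\ g\in P_i\}.$$

The next lemma is a one-sided form of [3, Lemma 13]. Separating tasks by the side on which their bottleneck lies is also done in [7].

**Lemma 3.** *A feasible set contains at most two tasks of $\mathcal T^{\rightarrow}(J)$ and at most two tasks of $\mathcal T^{\leftarrow}(J)$.*

*Proof.* Suppose it contains three tasks $T_1,T_2,T_3$ of $\mathcal T^{\rightarrow}(J)$, where $e_1$ is rightmost among their bottleneck edges. Each $P_i$ contains $[e_i,f]$, so all three tasks use $e_1$. Hence $d_2+d_3\le b_1-d_1=\ell_1<u_J$. But $e_2,e_3\in J$ and the tasks are large, so $d_2+d_3>(b_2+b_3)/2\ge u_J$, a contradiction. The second claim is symmetric. ∎

For a family $\mathcal J$ of intervals, let $\mathrm{LP}(\mathcal J)$ be $\mathrm{LP}_{\mathrm{UFPP}}$ together with the constraints

$$\sum_{T_i\in\mathcal T^{\rightarrow}(J)}x_i\le2,\qquad\sum_{T_i\in\mathcal T^{\leftarrow}(J)}x_i\le2\qquad\forall J\in\mathcal J .\tag{3}$$

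By Lemma 3, its integral solutions are exactly the feasible sets. We call $\mathcal J$ an *$h$-cover* if every interval is a union of at most $h$ members of $\mathcal J$.

**Lemma 4.** *Let $\mathcal J$ be an $h$-cover and let $x$ be feasible for $\mathrm{LP}(\mathcal J)$. For every point $p$, the sum of $x_i$ over the large tasks $T_i$ with $p\in R_i$ is at most $4h$.*

*Proof.* Let $y$ be the second coordinate of $p$. The tasks in question share an edge $e$, and they satisfy $\ell_i<y<b_i$. Let $\mathcal K$ consist of those with $e_i\le e$, and assume that $\mathcal K$ is nonempty.

Choose $T_{i_0}\in\mathcal K$ with leftmost bottleneck edge, and put $I=[e_{i_0},e]$. Since $I\subseteq P_{i_0}$, we have $u_I\ge b_{i_0}>y$. Write $I$ as a union of at most $h$ members of $\mathcal J$.

Every $T_i\in\mathcal K$ has its bottleneck edge in one of these members, say $J$. Then $\ell_i<y<u_I\le u_J$. The last edge of $J$ lies in $[e_i,e]\subseteq P_i$. Therefore $T_i\in\mathcal T^{\rightarrow}(J)$, and (3) gives $\sum_{T_i\in\mathcal K}x_i\le2h$.

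The same argument with the sets $\mathcal T^{\leftarrow}(J)$ bounds the contribution of the tasks with $e_i>e$ by $2h$. ∎

In other words, $x/h$ is feasible for $\mathrm{LP}^+_{\mathrm{UFPP}}$. We can now argue as in [2, Lemma 1].

**Lemma 5.** *If $\mathcal J$ is an $h$-cover, then $\mathrm{LP}(\mathcal J)$ has integrality gap at most $\beta+4h\gamma$.*

*Proof.* Let $x$ be feasible. By Lemma 1, the small tasks contribute at most $\beta\cdot\mathrm{OPT}(w)$ to $w\cdot x$. By Lemma 4, the values $x_i/(4h)$ on the large tasks satisfy the hypothesis of Lemma 2. Since disjoint rectangles form a feasible set, the large tasks contribute at most $4h\gamma\cdot\mathrm{OPT}(w)$. ∎

### 2.1 Small Covers

We now recall the construction of [1, 13]. We give the proof because we need the dependence on $k$, and because Section 4 follows the same recursion.

**Lemma 6.** *Let $k\ge0$, $j\ge1$ and $1\le N\le A_k(j)$. The intervals of $\{1,\dots,N\}$ have*

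*(a) a $(2k+1)$-cover with at most $(2k+2)jN$ members, and*

*(b) a $(4k+1)$-cover with at most $3jN$ members.*

*Proof.* (a) We use induction on $k$, and for fixed $k$ on $j$. We may assume that $j$ is the least positive integer with $N\le A_k(j)$. If $k=0$ or $j=1$, then $N\le2j$, and we take all $N(N+1)/2\le2jN$ intervals.

Otherwise let $\sigma=A_k(j-1)<N$. Cut $\{1,\dots,N\}$ into $N'=\lfloor N/\sigma\rfloor$ *full blocks* of length $\sigma$, followed by at most one shorter block. The cover has three parts.

1. All prefixes and suffixes of blocks. There are at most $2N$ of them.
2. Unions of full blocks, given by the cover with parameters $(k-1,\sigma)$ for the sequence of full blocks. This cover exists because $N'\le A_k(j)=A_{k-1}(\sigma)$. It has at most $2k\sigma N'\le2kN$ members.
3. Inside each block, the cover with parameters $(k,j-1)$. These covers have at most $(2k+2)(j-1)N$ members in total.

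Altogether there are at most $(2k+2)jN$ members. An interval inside one block is handled by part 3. Any other interval consists of a suffix of a block, a possibly empty run of full blocks, and a prefix of a block. It needs at most $1+(2k-1)+1$ members.

(b) Cut $\{1,\dots,N\}$ into full groups of $k+1$ consecutive elements, followed by at most one shorter group. Apply (a) to the sequence of full groups, if there are any, and add all singletons. This gives at most $2jN+N\le3jN$ members. Every interval consists of a possibly empty run of full groups and at most $2k$ further elements, so it needs at most $(2k+1)+2k$ members. ∎

The construction only uses values of the functions $A_k$ that are below $N$, and takes time polynomial in $N$ and $k$.

**Theorem 1.** *For every $k\ge1$ and every UFPP instance with $n$ tasks, one can add at most $24\,n\lambda_k(n)$ valid constraints of the form (3) to $\mathrm{LP}_{\mathrm{UFPP}}$ so that the integrality gap, for arbitrary nonnegative profits, is at most $\beta+(16k+4)\gamma=O(k)$. The constraints can be computed in time polynomial in $k$ and the input size.*

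*Proof.* Let $j=\lambda_k(n)+1$. By (1), $|E|\le2n\le A_k(j)$. Lemma 6(b) gives a $(4k+1)$-cover with at most $6jn\le12\,n\lambda_k(n)$ members, each of which contributes two constraints. Now apply Lemma 5. ∎

## 3 A Matching Lower Bound

Fix integers $K\ge2$ and $j\ge1$, and let $n\ge A_K(16jK^2)$. We build an instance with many sets of $K$ pairwise incompatible tasks. For any $jn$ valid inequalities, we then find such a set on which each inequality has at most one significant coefficient. The LP can take all tasks of this set to the extent $1/2$.

**The tree of types.** For each integer $\tau\ge0$ put

$$D_\tau=8jK^2\cdot4^\tau .$$

We generate an ordered rooted tree with $K$ levels in preorder, numbering its nodes $0,1,2,\dots$ as they are visited. If node $\tau$ is not on the last level, it receives $D_\tau$ children. The depth is bounded and all degrees are finite, so the tree is finite.

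We call its nodes *types* and denote their number by $H$. The subtree of a type $\tau$ has the form $\{\tau,\dots,\tau^+-1\}$, which defines a number $\tau^+$ with $\tau<\tau^+\le H$.

**Lemma 7.** $4^H\le A_K(16jK^2)\le n$.

*Proof.* Put $\varphi(\tau)=2D_\tau$. We show by induction on $h$ that if the subtree of $\tau$ has $h$ levels, then

$$\varphi(\tau^+)\le A_h(\varphi(\tau)).$$

By (1), for every $h\ge1$ we have $\varphi(\tau+1)=4\varphi(\tau)\le2^{\varphi(\tau)}\le A_h(\varphi(\tau))$. This settles the case $h=1$, where $\tau^+=\tau+1$.

Suppose the subtree has $h+1$ levels, and let $D=D_\tau$. The children $\tau_1,\dots,\tau_D$ of $\tau$ satisfy $\tau_1=\tau+1$, $\tau_{i+1}=\tau_i^+$ and $\tau^+=\tau_D^+$. Applying the induction hypothesis $D$ times gives

$$\varphi(\tau^+)\le A_h^{(D)}(\varphi(\tau+1))\le A_h^{(D+1)}(2D).$$

Since $D\ge32$, we have $2D\le2^{D-1}\le A_h^{(D-1)}(1)$. Thus $\varphi(\tau^+)\le A_h^{(2D)}(1)=A_{h+1}(\varphi(\tau))$.

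For the root we obtain $4^H\le\varphi(H)\le A_K(\varphi(0))=A_K(16jK^2)$. ∎

**The instance.** Take a forest of $\lfloor n/2^H\rfloor$ complete binary trees, each with nodes at heights $0,\dots,H-1$. It has fewer than $n$ nodes, and its number of leaves is

$$Z=\lfloor n/2^H\rfloor\,2^{H-1}>n/4 .$$

The path has one edge for each node of the forest. We list the edges tree by tree in postorder, so the subtree of each node corresponds to a subpath. Put $c_\tau=3^{H-\tau}$ for $0\le\tau\le H$. For a node $v$ of height $\tau$:

- the edge of $v$ has capacity $c_\tau$;
- there is a task *of type $\tau$* that uses the edges of the subtree of $v$ and has demand $c_\tau-c_{\tau^+}$.

This demand lies in $[\frac23c_\tau,c_\tau)$. To reach exactly $n$ tasks, we add tasks of demand $1$ on private edges of capacity $1$. By Lemma 7, all capacities and demands are integers between $1$ and $n$.

For a leaf $z$ of the forest, let $T(z,\tau)$ be the task of the ancestor of $z$ at height $\tau$. The tree of types determines which of these tasks are compatible.

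**Lemma 8.** *Let $z$ be a leaf of the forest.*

*(a) Any set of tasks of the same type is feasible.*

*(b) If no type in a set $S$ is a proper descendant of another, then $\{T(z,\tau):\tau\in S\}$ is feasible.*

*(c) If type $\tau'$ is a proper descendant of type $\tau$, then no feasible set contains both $T(z,\tau)$ and $T(z,\tau')$.*

*Proof.* (a) Tasks of type $\tau$ use disjoint sets of edges, all of capacity at least $c_\tau$.

(b) Any types $\tau<\tau'$ in $S$ satisfy $\tau^+\le\tau'$. So the intervals $(c_{\tau^+},c_\tau]$ for $\tau\in S$ are disjoint, and their lengths are the demands. The edge of a node of height $\eta$ is used only by tasks of types $\tau\ge\eta$. Their intervals lie in $(0,c_\eta]$, so their total demand is at most $c_\eta$.

(c) Here $\tau<\tau'<\tau^+$. Both tasks use the edge of the ancestor of $z$ at height $\tau$. On this edge $T(z,\tau)$ leaves capacity $c_{\tau^+}$ free, whereas $T(z,\tau')$ has demand at least $\frac23c_{\tau'}\ge2c_{\tau^+}$. ∎

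**Avoiding the inequalities.** Let $Q$ be a natural relaxation of this instance of size at most $jn$. Our aim is to exhibit a point of $Q$, so we may replace $Q$ by a relaxation contained in it.

Consider one of its inequalities, $a\cdot x\le a_0$. The empty set is feasible, so $a_0\ge0$. Subsets of feasible sets are feasible, so the inequality stays valid if we replace its negative coefficients by $0$. This can only shrink $Q$. Single tasks are feasible, so now $0\le a_i\le a_0$ for all $i$. We discard the inequality if $a_0=0$, and otherwise divide it by $a_0$. Thus we may assume that every inequality has the form

$$a\cdot x\le1\qquad\text{with }0\le a_i\le1\text{ for all }i.$$

We say that such an inequality *sees* $T_i$ if $a_i>1/K$. Validity implies:

$$\text{an inequality sees fewer than }K\text{ tasks of any feasible set.}\tag{4}$$

**Lemma 9.** *There is a leaf $z$ such that, for every type $\tau$, fewer than $D_\tau/K$ inequalities see $T(z,\tau)$.*

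*Proof.* Choose $z$ uniformly at random. Then $T(z,\tau)$ is uniform among the $Z/2^\tau$ tasks of type $\tau$. By (4) and Lemma 8(a), each inequality sees fewer than $K$ of these tasks. So the expected number of inequalities that see $T(z,\tau)$ is at most

$$jn\cdot K\cdot2^\tau/Z<4jK\,2^\tau .$$

By Markov's inequality, this number reaches $D_\tau/K=8jK\,4^\tau$ with probability at most $2^{-\tau-1}$. The sum of these probabilities over $\tau=0,\dots,H-1$ is less than $1$. ∎

**Lemma 10.** *There is a set $C$ of $K$ tasks such that every feasible set contains at most one task of $C$, and every inequality sees at most one task of $C$.*

*Proof.* Fix $z$ as in Lemma 9, and consider a type $\tau$ that is not on the last level. Say that an inequality *enters* a child of $\tau$ if it sees $T(z,\tau')$ for some $\tau'$ in the subtree of that child.

For a fixed inequality, pick one such $\tau'$ for each child that it enters. By Lemma 8(b), the corresponding tasks form a feasible set. By (4), the inequality therefore enters fewer than $K$ children.

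Fewer than $D_\tau/K$ inequalities see $T(z,\tau)$, and $\tau$ has $D_\tau$ children. Hence some child is entered by none of the inequalities that see $T(z,\tau)$.

Start at the root and repeatedly move to such a child. This gives types $\tau_1,\dots,\tau_K$. Let $C=\{T(z,\tau_1),\dots,T(z,\tau_K)\}$. By Lemma 8(c), a feasible set contains at most one of these tasks. An inequality that sees $T(z,\tau_i)$ for some $i<K$ does not enter $\tau_{i+1}$, so it sees no later task of $C$. ∎

**Theorem 2.** *Let $K\ge2$, $j\ge1$ and $n\ge A_K(16jK^2)$. There is a UFPP instance with $n$ tasks, and with integer capacities and demands of at most $n$, on which every natural relaxation of size at most $jn$ has integrality gap at least $K/2$. This holds already for profits in $\{0,1\}$.*

*Proof.* Take $C$ from Lemma 10. Set $x_i=1/2$ and $w_i=1$ on $C$, and $x_i=w_i=0$ elsewhere. Every inequality satisfies

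$$a\cdot x\le\tfrac12\Big(1+\tfrac{K-1}K\Big)<1,$$

so $x\in Q$. We have $w\cdot x=K/2$ and $\mathrm{OPT}(w)=1$. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *For all integers $m\ge n\ge1$, the best worst-case integrality gap $\rho(m,n)$ of natural relaxations of size at most $m$, for UFPP with $n$ tasks, satisfies*

$$\max\Big\{1,\frac{\alpha(m,n)-3}2\Big\}\ \le\ \rho(m,n)\ \le\ 104\big(\beta+(16\,\alpha(m,n)+4)\gamma\big).$$

*In particular, $\rho(m,n)=\Theta(\alpha(m,n))$.*

*Proof.* Put $j=\lceil m/n\rceil+2$ and $k=\alpha(m,n)$.

For the upper bound, note that $\lambda_k(n)\le j\le4m/n$. The LP of Theorem 1, including its capacity constraints, thus has size at most $26\,n\lambda_k(n)\le104m$. Scale its inequalities to have right-hand side $1$, split them into at most $m$ groups of at most $104$, and replace each group by its sum. The result is a natural relaxation of size at most $m$. All coefficients are nonnegative, so if $x$ is feasible for it, then $x/104$ is feasible for the LP of Theorem 1.

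For the lower bound, put $K=k-3$. Every gap is at least $1$, so we may assume $K\ge2$. Since $j\ge3$ and $A_3(3)=2^{16}$, we get from (2) and (1) that

$$A_{K+1}(j)\ge A_3(j+K-2)\ge2^{j+K+11}\ge16jK^2 .$$

The minimality of $k$, together with (2), now gives

$$n>A_{K+2}(j)\ge A_{K+1}(j+1)=A_K(A_{K+1}(j))\ge A_K(16jK^2).$$

Since $m\le jn$, Theorem 2 yields $\rho(m,n)\ge K/2$. ∎

## 4 An Extended Formulation with Few Nonzero Coefficients

We finally rewrite $\mathrm{LP}(\mathcal J)$ so that its constraints share partial sums. A *system of definitions* is a list of equations, each of which sets a new variable equal to a signed sum of given or previously defined variables. Its *length* is its total number of terms. Adding such a system to an LP does not change the projection onto the original variables.

**Lemma 11.** *Let $\mathcal J$ be the cover of Lemma 6(a) with parameters $k,j,N$. Let $W_1,\dots,W_q$ be intervals of $\{1,\dots,N\}$. Given variables $z_1,\dots,z_q$ and offset variables $p_1,\dots,p_N,p'_1,\dots,p'_N$, all the values*

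$$F(J)=p_g+p'_f+\sum_{r:\,J\subseteq W_r}z_r,\qquad J=[g,f]\in\mathcal J,$$

*can be obtained by a system of definitions of length at most $c\,(k+1)(jN+q)$, where $c$ is an absolute constant.*

*Proof.* Write $W_r=[g_r,f_r]$. We follow the induction of Lemma 6(a).

In the base case $N\le2j$. For $1\le g,f\le N$, let $G(g,f)$ be the sum of the $z_r$ with $g_r\le g$ and $f_r\ge f$. With terms outside this range read as $0$, we have

$$G(g,f)=G(g-1,f)+G(g,f+1)-G(g-1,f+1)+\sum_{r:\,(g_r,f_r)=(g,f)}z_r .$$

Together with $F([g,f])=p_g+p'_f+G(g,f)$, these equations have length $O(N^2+q)=O(jN+q)$.

For the inductive step, call $W_r$ *inner* if it lies in one block and contains neither the first nor the last element of that block. Call it *outer* otherwise, and let $q_0$ be the number of outer intervals.

If $J=[g,f]$ lies in one block and $W_r$ is outer, then

$$\mathbf 1[J\subseteq W_r]=\mathbf 1[g_r\le g]-\mathbf 1[f_r<f].\tag{5}$$

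Indeed, the two sides differ only if $g<g_r$ and $f_r<f$, and this would make $W_r$ inner. Using running sums of total length $O(N+q_0)$, define for all $g$ and $f$

$$\bar p_g=p_g+\sum_{W_r\text{ outer}:\ g_r\le g}z_r,\qquad \bar p'_f=p'_f-\sum_{W_r\text{ outer}:\ f_r<f}z_r .$$

We now treat the three parts of the cover.

1. A prefix or suffix $J=[g,f]$ of a block lies in no inner interval, so $F(J)=\bar p_g+\bar p'_f$ by (5). If $c$ is large enough, these definitions and those of the new offsets have total length at most $c(N+q_0)$.
2. A union of full blocks lies in no inner interval either. Replace each outer interval by the run of full blocks that it contains, and drop it if there are none. Give each full block the offset $p$ of its first element and the offset $p'$ of its last element. By induction, the length needed is at most $ck(\sigma N'+q_0)\le ck(N+q_0)$.
3. In each block, recurse with its inner intervals and the offsets $\bar p,\bar p'$. By (5), this yields the correct values. The total length is at most $c(k+1)((j-1)N+q-q_0)$.

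The three bounds add up to $c(k+1)(jN+q)$. ∎

**Theorem 4.** *For every $k\ge1$, every UFPP instance with $n$ tasks has an extended formulation with $O(k\,n\lambda_k(n))$ variables, constraints and nonzero coefficients whose integrality gap, for arbitrary nonnegative profits, is at most $\beta+(8k+4)\gamma$. It can be computed in time polynomial in $k$ and the input size.*

*Proof.* Let $\mathcal J$ be the $(2k+1)$-cover of Lemma 6(a) for $N=|E|$ and $j=\lambda_k(n)+1$. By Lemma 5, $\mathrm{LP}(\mathcal J)$ has the stated gap. It remains to define the left-hand sides of its constraints by a short system.

The load of an edge is obtained from the load of the previous edge by adding $d_ix_i$ for the tasks that start and subtracting $d_ix_i$ for the tasks that have just ended. So the capacity constraints need $O(n)$ nonzero coefficients.

For a large task $T_i$, let $e_i^-\le e_i$ be the leftmost edge such that all edges of $[e_i^-,e_i]$ have capacity greater than $\ell_i$. Let $W_i$ be the interval from $e_i^-$ to the last edge of $P_i$. Then

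$$T_i\in\mathcal T^{\rightarrow}(J)\iff e_i\in J\subseteq W_i .$$

To see this, suppose first that $T_i\in\mathcal T^{\rightarrow}(J)$. Then $e_i\in J$, the condition $u_J>\ell_i$ prevents $J$ from starting before $e_i^-$, and $J$ ends in $P_i$. Conversely, every edge of $W_i$ has capacity greater than $\ell_i$, and a subinterval of $W_i$ that contains $e_i$ ends in $P_i$.

Let $W_i'$ and $W_i''$ be the parts of $W_i$ strictly to the left and strictly to the right of $e_i$. The equivalence gives

$$\mathbf 1[T_i\in\mathcal T^{\rightarrow}(J)]=\mathbf 1[J\subseteq W_i]-\mathbf 1[J\subseteq W_i']-\mathbf 1[J\subseteq W_i''] .$$

Apply Lemma 11, with zero offsets, to the nonempty intervals among $W_i,W_i',W_i''$, using the values $x_i,-x_i,-x_i$ respectively. Here $q\le3n$. We obtain all the sums $\sum_{T_i\in\mathcal T^{\rightarrow}(J)}x_i$, $J\in\mathcal J$, by a system of length $O(k\,n\lambda_k(n))$. The sums over $\mathcal T^{\leftarrow}(J)$ are symmetric. Each constraint in (3) is now an upper bound on a single variable. ∎

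Taking $k=2$ gives constant integrality gap with $O(n\log^*n)$ nonzero coefficients.
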